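# Adversarial Training Need Not Settle: Hysteresis and Cycles of Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial training (AT), sharpness has been observed to oscillate while trending downward. The trend has been explained with a one-sample model whose sharpness tends to a small value. We ask whether the oscillation must die out, and show that it need not. We consider one linear neuron, two training points, any step size $\eta\le 1/2$, and any sufficiently small adversarial radius. From every initialization at which standard training converges to a stable minimum, the sharpness of AT travels forever between about $\sqrt2$ and nearly $2/\eta$. The cause is hysteresis in the adversary's choice of signs. For general smooth networks, we prove that small-radius AT switches between gradient flows on the set of minimizers, and that every switch raises the potential being minimized. For linear networks of any width and depth, we give an explicit condition on the data under which AT cannot rest near any stable minimizer.

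## 1. Introduction

Adversarial training (AT) is a game in which a learner takes gradient steps while an adversary perturbs the training inputs [15]. Recent work [1, 9] tracked the sharpness, the top eigenvalue of the loss Hessian, along full-batch AT with a constant step size $\eta$. In standard training the sharpness rises to $2/\eta$ and hovers there [6]. In AT it rises and then enters a second stage, in which it oscillates and declines.

The theory in [1] addresses the decline. In an adversarial version of the one-sample model of Ahn et al. [2], the limiting sharpness is $O(\eta)$ instead of about $2/\eta$. This suggests that the adversary acts as a regularizer which carries the learner to a flat minimum and leaves it there. Label noise and sharpness-aware minimization are understood in this way [7, 13, 18]. On this reading, the oscillation would be a transient, or a jitter that vanishes with the adversarial radius. This leads to our first question:

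*Once the data are fitted, does the sharpness of adversarial training settle, at least when the adversary is very weak?*

A one-sample model hides one of the adversary's choices. Near a minimizer, the adversary pushes each prediction up or down, and the learner's response reverses these pushes at the next step. With several samples, two predictions can be pushed in phase or in opposite phase, and these patterns move the learner in different directions. We therefore also ask:

*Which pattern does the adversary follow, and when can the two players come to rest?*

### 1.1. Contributions

**A Switching Law for Adversarial Training.** For a smooth network and a fixed step size, we describe AT near the stable minimizers as the radius $c$ tends to zero (Theorem 3.2). On the time scale $1/c^2$, the learner descends a potential determined by the adversary's pattern. The adversary keeps its pattern for as long as it is strictly self-consistent, and any switch leads to a strictly higher potential. AT can rest only at a pure equilibrium of this slower game.

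**Perpetual Cycles of Sharpness.** The answer to the first question is negative for a single linear neuron. For every $\varepsilon\in(0,1/4]$, we give two training points such that, for every $\eta\le1/2$ and all small $c>0$,
$$\liminf_{t\to\infty}\lambda_t<\sqrt2+\varepsilon,\qquad \limsup_{t\to\infty}\lambda_t>\frac{2-\varepsilon}{\eta},$$
where $\lambda_t$ is the sharpness (Theorem 4.1). The swing does not shrink with the radius, and it grows as the step size decreases. In particular, AT has no implicit regularizer in general.

**Networks of Any Width and Depth.** For linear networks with an invertible data matrix and small $\eta$, we determine when an equilibrium exists, apart from boundary cases (Theorem 4.3). The criterion does not involve the widths, so adding neurons does not restore rest.

Appendix A discusses earlier work.

## 2. Preliminaries

### 2.1. Adversarial Training

Let $f(\theta,\mathbf x)$ be a scalar $C^\infty$ model with $\theta\in\mathbb R^m$. Given data $\{(\mathbf x_i,y_i)\}_{i=1}^N$, let $g_i(\mathbf x,\theta)=\frac12(f(\theta,\mathbf x)-y_i)^2$. We study
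$$\theta_{t+1}=\theta_t-\frac\eta N\sum_{i=1}^N\nabla_\theta g_i(\tilde{\mathbf x}_{i,t},\theta_t),\qquad \tilde{\mathbf x}_{i,t}\in\operatorname*{argmax}_{\|\mathbf x-\mathbf x_i\|_\infty\le c}g_i(\mathbf x,\theta_t).\tag{AT}$$
Ties are broken arbitrarily. Standard training is the case $c=0$.

All results also hold when $\tilde{\mathbf x}_{i,t}$ is computed by projected sign-gradient ascent (PGD) [15], started at $\mathbf x_i$, with steps of total length at least $c$. For PGD, a residual that is exactly zero is assigned either sign.

As in [1], the Hessian is taken with the adversarial examples held fixed:
$$\lambda_t:=\lambda_{\max}\Big(\frac1N\sum_{i=1}^N\nabla^2_\theta g_i(\tilde{\mathbf x}_{i,t},\theta_t)\Big).\tag{Sharpness}$$
Unmarked norms are Euclidean or operator norms.

### 2.2. Stable Minimizers and Patterns

Let $F(\theta)=(f(\theta,\mathbf x_i)-y_i)_{i\le N}$ be the residual vector. The tangent kernel and the input sensitivities are
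$$K=\tfrac1N\,DF\,DF^\top,\qquad J=\operatorname{diag}(J_1,\dots,J_N),\qquad J_i=\|\nabla_{\mathbf x}f(\theta,\mathbf x_i)\|_1 .$$

**Definition 2.1** *Let $\Gamma$ be the set of $\theta$ such that $F(\theta)=0$, $\;0\prec\eta K(\theta)\prec2I$, and no entry of any $\nabla_{\mathbf x}f(\theta,\mathbf x_i)$ is zero.*

The set $\Gamma$ is a smooth manifold of minimizers, on which the standard sharpness $\lambda_{\max}(K)$ is below $2/\eta$. We write $\operatorname{grad}$ for the Riemannian gradient on $\Gamma$.

**Definition 2.2** *A pattern is a vector $\sigma\in\{\pm1\}^N$. For $\theta\in\Gamma$, let*
$$\mathbf q_\sigma=2(2I-\eta K)^{-1}J\sigma,\qquad \Phi_\sigma=\tfrac1N\,\sigma^\top J(2I-\eta K)^{-1}J\sigma.\tag{Potential}$$

- *The pattern $\sigma$ is admissible at $\theta$ if $\sigma_i(K\mathbf q_\sigma)_i\ge0$ for all $i$. It is strictly admissible if all these inequalities are strict.*
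- *The point $\theta$ is an equilibrium if $\operatorname{grad}\Phi_\sigma(\theta)=0$ for some $\sigma$ admissible at $\theta$.*

These notions do not distinguish $\sigma$ from $-\sigma$. To interpret them, note that near $\Gamma$ the residual evolves, to leading order, by
$$\mathbf r\mapsto\mathbf r-\eta K(\mathbf r+cJ\operatorname{Sign}\mathbf r).$$
If the adversary alternates between $\sigma$ and $-\sigma$, the residual approaches the two-cycle $\pm\frac{c\eta}2K\mathbf q_\sigma$. Admissibility says that alternating in this way is a best response along that two-cycle.

## 3. The Switching Law

We first describe the limiting motion. Below, $\kappa$ is the positive continuous function on $\Gamma$ defined in (2) of Appendix B.

**Definition 3.1** *A switching path is a continuous curve $\varphi:[0,T)\to\Gamma$ together with a piecewise constant, right-continuous pattern $\sigma(\tau)$. The pattern switches finitely often in each compact time interval, and:*

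*(1). Between switches, $\sigma$ is admissible at $\varphi$ and $\dot\varphi=-\operatorname{grad}\Phi_\sigma(\varphi)$.*

*(2). At a switch, the old pattern is not strictly admissible.*

*(3). At a switch, $\Phi_{\rm new}(\varphi)\ge\Phi_{\rm old}(\varphi)+\kappa(\varphi)$.*

**Theorem 3.2** *Fix $\eta>0$. Let $\theta^n_t$ be runs of (AT) with radii $c_n\to0^+$ and $\theta_0^n\to\theta_*\in\Gamma$. Along a subsequence, $\theta^n_{\lfloor\tau/(\eta c_n^2)\rfloor}$ converges locally uniformly on an interval $[0,T)$ to a switching path starting at $\theta_*$. Either $T=\infty$, or the path is contained in no compact subset of $\Gamma$.*

Properties (2) and (3) express hysteresis. Several patterns can be admissible at one point, and the adversary stays with the one it already has. The learner's descent can make this pattern inadmissible. The potential then jumps upward, so it need not decrease over time.

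**Corollary 3.3** *Let $\mathcal C\subset\Gamma$ be compact and contain no equilibrium. There are $\delta,S,c_0>0$ such that the following holds for $0<c\le c_0$. In every window of $\lceil S/c^2\rceil$ steps of (AT), either some iterate is farther than $\delta$ from $\mathcal C$, or two iterates satisfy*
$$\|K(\theta_t)-K(\theta_{t'})\|+\|J(\theta_t)-J(\theta_{t'})\|>\delta .$$

In particular, every non-equilibrium point of $\Gamma$ has a neighborhood, independent of $c$, in which AT cannot remain.

The main difficulty is to exclude rapid alternation between patterns, which would let the adversary play a mixed strategy. We show that the number of pattern changes during order $1/c^2$ steps is bounded independently of $c$. The proofs are in Appendix B.

## 4. Cycles of Sharpness

### 4.1. One Neuron and Two Training Points

When $N=1$ there is one pattern up to sign. Every switching path is then a gradient flow and cannot cycle. Two samples suffice to change this. Consider
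$$f(\theta,\mathbf x)=a\langle\mathbf w,\mathbf x\rangle,\qquad \mathbf x_1=(1+\varepsilon,1),\ y_1=1,\qquad\mathbf x_2=(1-\varepsilon,1),\ y_2=-1,\tag{Two Points}$$
where $\theta=(a,\mathbf w)\in\mathbb R\times\mathbb R^2$.

**Theorem 4.1** *Let $0<\varepsilon\le1/4$ and $0<\eta\le1/2$. There is a continuous periodic function $\Lambda$ with*
$$\min\Lambda<\sqrt2+\varepsilon,\qquad\frac{2-\varepsilon}\eta<\max\Lambda<\frac2\eta,$$
*for which the following holds. Let $\theta_0$ be any initialization from which standard training on (Two Points) converges to a zero-loss point of sharpness below $2/\eta$. Run (AT) from $\theta_0$.*

*(1). There is $T_0$ such that, for all $\delta,S>0$ and all sufficiently small $c>0$, every $t_0\ge T_0/(\eta c^2)$ has a phase $s$ with*
$$|\lambda_{t_0+t}-\Lambda(s+\eta c^2t)|\le\delta\qquad\text{for }0\le t\le S/c^2 .$$

*(2). For all sufficiently small $c>0$,*
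$$\liminf_{t\to\infty}\lambda_t<\sqrt2+\varepsilon,\qquad\limsup_{t\to\infty}\lambda_t>(2-\varepsilon)/\eta,$$
*while the adversarial loss is eventually $O(c^2)$.*

The hypothesis on $\theta_0$ holds, for example, on a neighborhood of $\Gamma$. Part (2) concerns the whole infinite trajectory at a fixed radius.

The cycle has two stages.

- *Sharpening.* The adversary pushes the two predictions in phase. The learner responds by shrinking $a$ and enlarging $\mathbf w$, and the sharpness climbs. At $a^2\approx\eta/(2-\varepsilon)$, just short of the edge of stability, this pattern ceases to be admissible.
- *Flattening.* The adversary now pushes the predictions in opposite phase. The learner enlarges $a$, and the sharpness falls to about $\sqrt2$. The learner continues past the flattest minimizer until this pattern fails too, and the first pattern takes over again.

The predictor $a\mathbf w$ moves by only $O(c)$ during the cycle. The effect requires a finite step size. Gradient flow conserves $a^2-\|\mathbf w\|^2$ against any adversary, and on $\Gamma$ this quantity determines the sharpness.

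The cycle persists under small perturbations of the data and of the model, including nonlinear ones (Remark C.2).

### 4.2. Wide and Deep Linear Networks

A larger network might be expected to offer a resting point. Let $f(\theta,\mathbf x)=W_L\cdots W_1\mathbf x$, with $L\ge2$ layers of arbitrary widths.

**Assumption 4.2** *The matrix $X$ with rows $\mathbf x_i^\top$ is square and invertible, and $\beta=X^{-1}\mathbf y$ has no zero entry.*

Let $G=XX^\top$ and
$$V(\mathbf q)=\langle\mathbf y,\mathbf q\rangle\,G\mathbf q+(L-1)(\mathbf q^\top G\mathbf q)\,\mathbf y .$$
We call the data *frustrated* if, for every pattern $\sigma$, the numbers $\sigma_iV_i(\sigma)$ include both a positive and a negative one. This is an open condition.

**Theorem 4.3** *Under Assumption 4.2, there is $\eta_0>0$, depending only on the data and on $L$, such that for $0<\eta\le\eta_0$ and all widths:*

*(1). If the data are frustrated, then $\Gamma$ contains no equilibrium. Hence Corollary 3.3 applies to every compact subset of $\Gamma$.*

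*(2). If for some $\sigma$ the numbers $\sigma_iV_i(\sigma)$ are nonzero and have a common sign, then $\Gamma$ contains an equilibrium at which $\sigma$ is strictly admissible.*

Here $J$ is constant on $\Gamma$, so in case (1) it is the tangent kernel that keeps moving. Frustration arises when nearby points with different labels lie away from the origin, and it occurs for arbitrarily large $N$.

**Proposition 4.4** *(1). Two points with labels $1$ and $-1$ are frustrated if and only if*
$$\big|\|\mathbf x_1\|^2-\|\mathbf x_2\|^2\big|>L\|\mathbf x_1-\mathbf x_2\|^2 .$$

*(2). Let $L=2$, let the labels be $\pm1$ with both classes of odd size, and let $\mathbf x_i=\bar{\mathbf x}+\varepsilon\xi_i$. Suppose that $\sum_i\sigma_i\langle\bar{\mathbf x},\xi_i\rangle\ne0$ for every pattern with $\sum_i\sigma_i=0$. Then the data are frustrated for all small $\varepsilon>0$.*

The proofs for this section are in Appendix C.

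## 5. Conclusion

An arbitrarily weak adversary can turn a convergent training run into one whose sharpness sweeps almost the whole stable range forever. After the data are fitted, the two players continue a slower game on the set of minimizers, and this game may have no pure equilibrium.

The results have limits. They concern scalar outputs near interpolation, and the threshold on $c$ depends on $\eta$ and is not explicit. For wide networks we prove that the kernel cannot settle, but we do not determine the sharpness curve. We have not tested how much of the oscillation in the experiments of [1, 9] is due to this mechanism.

## Appendix A. Related Works

**Sharpness and Drift Along Minimizers.** The closest works are [1, 9]. They report the two-stage behavior of adversarial sharpness and prove flattening in a variant of the model of [2]. Our cycle differs from the self-stabilization of standard training [8], in which the sharpness repeatedly crosses $2/\eta$. Ours stays strictly below that level.

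Projecting the iterates onto a manifold of minimizers to extract a slow drift is an established method. It has been used for label noise [13], normalized gradient descent [3], and sharpness-aware minimization [18]; see also [5, 7, 11]. We borrow it for the stretches on which the pattern is fixed. In those works the drift decreases a single regularizer. Here the switches between potentials make recurrence possible.

Litman [14] characterizes two-cycles of gradient descent variationally. Regis and Chewi [16] use his functional to model the edge of stability as descent in the midpoint and ascent in the amplitude. To leading order, $c^2\Phi_\sigma$ is the centered form of that functional, maximized over the amplitude with the pattern frozen. Lemma B.2 is inspired by the energy arguments for period-two behavior in symmetric threshold networks [10]. It must also tolerate errors over an unbounded number of steps.

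**Non-Convergence in Games and Nonsmooth Optimization.** Balcan et al. [4] show that alternating best responses can fail to converge in a linear robustness game. Their learner re-optimizes fully in each round, whereas ours takes one gradient step and keeps an almost constant predictor. Josz and Lai [12] show that constant-step subgradient methods can escape non-strict local minima. Ríos-Zertuche [17] constructs Lipschitz functions with non-convergent subgradient sequences. Our example is the ordinary adversarial squared loss of one neuron, and its cycle attracts an open set of initializations.

## Appendix B. Proofs for Section 3

Let $\pi$ be the nearest-point projection onto $\Gamma$, which is smooth near $\Gamma$. Its derivative at a point of $\Gamma$ is the orthogonal projection $P$ onto the tangent space $\ker DF$. Write $\varphi_t=\pi(\theta_t)$ and $\mathbf r_t=F(\theta_t)$. Unless stated otherwise, derivatives and matrices are evaluated at $\varphi_t$. Since $\theta_t-\varphi_t$ is normal to $\Gamma$,
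$$\theta_t-\varphi_t=DF^\top(NK)^{-1}\mathbf r_t+O(\|\mathbf r_t\|^2).\tag{1}$$
Implied constants are uniform on compact subsets of $\Gamma$, and do not depend on $c$ or $t$.

### B.1. Some Useful Lemmas

**Lemma B.1** *Let $\mathcal C\subset\Gamma$ be compact, and let $c$ and $\operatorname{dist}(\theta_0,\mathcal C)$ be small enough. For as long as $\varphi_t\in\mathcal C$:*

*(1). There is $\mathbf s_t\in\{\pm1\}^N$ with $s_{t,i}r_{t,i}\ge-O(c^2)$ such that*
$$f(\theta_t,\tilde{\mathbf x}_{i,t})-y_i=r_{t,i}+cs_{t,i}J_i(\theta_t)+O(c^2),$$
$$\nabla_\theta f(\theta_t,\tilde{\mathbf x}_{i,t})=\nabla F_i(\theta_t)+cs_{t,i}\nabla J_i(\theta_t)+O(c^2).$$

*(2). We have*
$$\mathbf r_{t+1}=\mathbf r_t-\eta K(\mathbf r_t+cJ\mathbf s_t)+O(\|\mathbf r_t\|^2+c^2),\qquad\varphi_{t+1}-\varphi_t=O(\|\mathbf r_t\|^2+c^2).$$

*(3). For some $\varrho_0<1$ and all $t'\le t$,*
$$\|\mathbf r_t\|\le\varrho_0^t\|\mathbf r_0\|+O(c),\qquad\|\varphi_t-\varphi_{t'}\|=O\big(\|\mathbf r_0\|^2+c^2(t-t')\big).$$

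*(4). We have $\lambda_t=\lambda_{\max}(K)+O(\|\mathbf r_t\|+c)$.*

**Proof** Let $\mathbf v_i=\operatorname{Sign}\nabla_{\mathbf x}f(\theta_t,\mathbf x_i)$. It is locally constant in $\theta_t$, and $J_i=\langle\mathbf v_i,\nabla_{\mathbf x}f\rangle$. On the attack cube, $f$ is strictly monotone in each input coordinate. So its extreme values are attained only at the corners $\mathbf x_i\pm c\mathbf v_i$, where the residuals are $r_{t,i}\pm cJ_i+O(c^2)$.

The exact adversary picks a corner with the largest absolute residual. Its sign $s_{t,i}$ therefore satisfies $s_{t,i}r_{t,i}\ge-O(c^2)$. PGD first moves along $\operatorname{Sign}(r_{t,i})\mathbf v_i$. This preserves the sign of the residual, so PGD continues to that corner. In both cases, Taylor expansion gives part (1).

It follows that
$$\theta_{t+1}-\theta_t=-\tfrac\eta NDF^\top(\mathbf r_t+cJ\mathbf s_t)+O(\|\mathbf r_t\|^2+c^2).$$
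Expanding $F$ and $\pi$, and using $P\,DF^\top=0$, gives part (2).

Since $\max_{\mathcal C}\|I-\eta K\|<1$, part (2) gives $\|\mathbf r_{t+1}\|\le\varrho_0\|\mathbf r_t\|+O(c)$ while $\mathbf r_t$ is small. By induction it stays small, and summing gives part (3).

Finally, the Hessian in (Sharpness) equals $\frac1NDF^\top DF+O(\|\mathbf r_t\|+c)$, which gives part (4). ∎

At a point of $\Gamma$, define
$$M=\eta K(2I-\eta K)^{-1}\succ0,\qquad\varrho=\|I-\eta K\|<1,\qquad\kappa=\frac{(1-\varrho)\lambda_{\min}(JMJ)}{4N},\tag{2}$$
and let $\|\mathbf z\|_*^2=\mathbf z^\top M^{-1}\mathbf z$. Since $M$ commutes with $K$, the matrix $I-\eta K$ also has operator norm $\varrho$ for $\|\cdot\|_*$. From $M+I=2(2I-\eta K)^{-1}$ we get
$$MJ\sigma=\tfrac\eta2K\mathbf q_\sigma=\mathbf q_\sigma-J\sigma,\tag{3}$$
$$\|\mathbf z-MJ\sigma\|_*^2=\|\mathbf z\|_*^2-2\sigma^\top J\mathbf z+2N\Phi_\sigma-\operatorname{tr}J^2.\tag{4}$$

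**Lemma B.2 (Few pattern changes)** *Fix a point of $\Gamma$, and evaluate $M,J,\Phi,\varrho,\kappa$ there. There is $\nu>0$ with the following property. Suppose that $\mathbf z_t\in\mathbb R^N$ and $\sigma_t\in\{\pm1\}^N$, for $t_0\le t\le t_1$, satisfy*
$$\|\mathbf z_{t+1}-MJ\sigma_t\|_*\le\varrho\|\mathbf z_t-MJ\sigma_t\|_*+\nu\quad(t<t_1),\qquad\sigma_{t,i}z_{t,i}\ge-\nu .$$
*Then the number $k$ of steps with $\sigma_{t+1}\ne\sigma_t$ satisfies*
$$\kappa k\le\Phi_{\sigma_{t_1}}-\Phi_{\sigma_{t_0}}+\tfrac1{2N}\|\mathbf z_{t_0}-MJ\sigma_{t_0}\|_*^2 .$$

**Proof** Let $\sigma^0,\dots,\sigma^k$ be the successive patterns, and let $\mathbf z^j$ be the value of $\mathbf z_t$ at the step where $\sigma^j$ begins. Put
$$\alpha_j=\|\mathbf z^j-MJ\sigma^j\|_*,\qquad\omega_j=\|\mathbf z^{j+1}-MJ\sigma^j\|_*,$$
and let $\mathsf A=\sum_{j\le k}\alpha_j^2$ and $\Omega=\sum_{j<k}\omega_j^2$. We use three estimates.

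First, iterating the contraction gives $\omega_j\le\varrho\alpha_j+\nu/(1-\varrho)$. By convexity of the square, $\omega_j^2\le\varrho\alpha_j^2+\nu'$, where $\nu'=\nu^2/(1-\varrho)^3$. Hence
$$\Omega\le\varrho\mathsf A+k\nu'.$$

Second, $\alpha_{j+1}+\omega_j\ge\|MJ(\sigma^{j+1}-\sigma^j)\|_*\ge\mu$, where $\mu^2=4\lambda_{\min}(JMJ)$. Hence
$$\mathsf A+\Omega\ge k\mu^2/2.$$

Third, the sign condition gives $(\sigma^{j+1}-\sigma^j)^\top J\mathbf z^{j+1}\ge-2\nu\operatorname{tr}J$. By (4),
$$\alpha_{j+1}^2-\omega_j^2\le2N(\Phi_{\sigma^{j+1}}-\Phi_{\sigma^j})+4\nu\operatorname{tr}J .$$

The first two estimates imply
$$\mathsf A-\Omega=\frac{(1-\varrho)(\mathsf A+\Omega)+2(\varrho\mathsf A-\Omega)}{1+\varrho}\ge k\Big(\frac{(1-\varrho)\mu^2}4-2\nu'\Big).$$
Summing the third estimate over $j$ now gives
$$2N(\Phi_{\sigma^k}-\Phi_{\sigma^0})+\alpha_0^2\ge k\Big(\frac{(1-\varrho)\mu^2}4-2\nu'-4\nu\operatorname{tr}J\Big).$$
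For small $\nu$, the right side is at least $k(1-\varrho)\mu^2/8=2N\kappa k$. ∎

### B.2. Proof of Theorem 3.2

We drop the index $n$, and call $\tau=\eta c^2t$ the slow time.

**Step 1: a limit curve.** Exhaust $\Gamma$ by compact sets, and stop $\varphi_t$ when it leaves one of them. By Lemma B.1(3), each stopped curve is Lipschitz in slow time up to an error tending to zero, and $\theta_t-\varphi_t\to0$ uniformly. The Arzelà–Ascoli theorem and a diagonal argument give a continuous limit $\varphi$ on an interval $[0,T)$ as in the statement.

**Step 2: finitely many switches.** Fix $T'<T$, and discard the first $\lceil1/c\rceil$ steps, whose slow duration tends to zero. From then until slow time $T'$, we have $\mathbf r_t=O(c)$. Put
$$\mathbf z_t=(-1)^t\mathbf r_t/c,\qquad\sigma_t=(-1)^t\mathbf s_t.$$
Then $\mathbf z_t$ is bounded, and Lemma B.1 gives
$$\mathbf z_{t+1}-MJ\sigma_t=(\eta K-I)(\mathbf z_t-MJ\sigma_t)+O(c),\qquad\sigma_{t,i}z_{t,i}\ge-O(c).\tag{5}$$

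Freezing the matrices at a point $\varphi(\tau_*)$ adds an error $O(\|\varphi_t-\varphi(\tau_*)\|)$ to the recursion. Hence each $\tau_*\in[0,T']$ has a neighborhood on which Lemma B.2 applies for all large $n$. By compactness, the number of changes of $\sigma_t$ up to slow time $T'$ is bounded in $n$.

Pass to a subsequence along which the list of successive patterns is fixed and the slow times of the changes converge. Then diagonalize over $T'\uparrow T$. The positive limits of these times are the switching times. Between them, the pattern is constant.

**Step 3: motion between switches.** While $\sigma_t=\sigma$, equation (5) and $\varphi_{t+1}-\varphi_t=O(c^2)$ show that $\mathbf z_t-MJ\sigma$ contracts geometrically, up to errors $O(c)$. So once the pattern has been held for $1/c$ steps,
$$\mathbf z_t=MJ\sigma+O(c).\tag{6}$$
This remains true up to and including the first step of the next pattern. By (3) and the sign condition in (5), $\sigma$ is admissible along the limit curve.

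Write $\mathbf q=\mathbf q_\sigma(\varphi_t)$. For $t'\in\{t,t+1,t+2\}$ in such a stretch, (1), (3) and (6) give
$$\theta_{t'}-\varphi_t=(-1)^{t'}\frac{c\eta}{2N}DF^\top\mathbf q+O(c^2).\tag{7}$$
By Lemma B.1(1) and (3), the attacked residual vector at step $t'$ is $(-1)^{t'}c\,\mathbf q+O(c^2)$. Since $P\nabla F_i=0$, we also have
$$P\nabla_\theta f(\theta_{t'},\tilde{\mathbf x}_{i,t'})=(-1)^{t'}c\,P\Big(\frac\eta{2N}\nabla^2F_i\,DF^\top\mathbf q+\sigma_i\nabla J_i\Big)+O(c^2).$$
On the other hand, differentiating (Potential) gives
$$\nabla\Phi_\sigma=\frac1N\Big(\frac\eta4\nabla(\mathbf q^\top K\mathbf q)+\sum_iq_i\sigma_i\nabla J_i\Big)=\frac1N\sum_iq_i\Big(\frac\eta{2N}\nabla^2F_i\,DF^\top\mathbf q+\sigma_i\nabla J_i\Big),\tag{8}$$
where $\mathbf q$ is held fixed in $\nabla(\mathbf q^\top K\mathbf q)$. The alternating signs cancel in the update, so
$$P(\theta_{t'+1}-\theta_{t'})=-\eta c^2\operatorname{grad}\Phi_\sigma(\varphi_t)+O(c^3).$$

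By (7), the segment from $\theta_t$ to $\theta_{t+2}$ has length $O(c^2)$, and $D\pi=P+O(c)$ on it. Therefore
$$\varphi_{t+2}-\varphi_t=-2\eta c^2\operatorname{grad}\Phi_\sigma(\varphi_t)+O(c^3).$$
Summing and passing to the limit proves property (1) of Definition 3.1.

**Step 4: the switches.** Let $\tau_*$ be a switching time, with old pattern $\sigma$. Consider the pattern changes whose slow times tend to $\tau_*$. At the first of them, some coordinate $i$ of the pattern becomes $-\sigma_i$. By (5) and (6), $\sigma_i(MJ\sigma)_i\le0$ at $\varphi(\tau_*)$. This is property (2).

Now apply Lemma B.2 at $\varphi(\tau_*)$, from just before the first of these changes to just after the last. Here $k\ge1$, and the last term of the bound tends to zero by (6). This gives property (3). ∎

### B.3. Proof of Corollary 3.3

The equilibria form a closed subset of $\Gamma$, so $\mathcal C$ has a compact neighborhood $\mathcal C'\subset\Gamma$ containing none. By compactness, there are $\kappa_0,\gamma>0$ such that, on $\mathcal C'$, we have $\kappa\ge\kappa_0$ and $\|\operatorname{grad}\Phi_\sigma\|\ge\gamma$ for every admissible $\sigma$.

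Choose $\delta$ so small that points within $\delta$ of $\mathcal C$ project into $\mathcal C'$ and Lemma B.1 applies to them. Since $\Phi_\sigma$ is a continuous function of $(K,J)$, we may also require that on $\mathcal C'$ a change of at most $\delta$ in $(K,J)$ changes each $\Phi_\sigma$ by at most $\kappa_0/3$.

Consider a switching path in $\mathcal C'$ along which $(K,J)$ varies by at most $\delta$. By property (3), $\Phi_{\sigma(\tau)}(\varphi(0))$ increases strictly at each switch, so no pattern recurs. By property (1), each pattern lasts at most $\kappa_0/(3\gamma^2)$. The path therefore has duration at most $T_1=2^N\kappa_0/(3\gamma^2)$.

Take $S>T_1/\eta$, and suppose that the corollary fails along some sequence $c_n\to0$. After $\lceil1/c_n\rceil$ steps of each offending window, the residual is $O(c_n)$. So a subsequence of these iterates converges to a point of $\mathcal C'$. Theorem 3.2 then produces a path as above of duration greater than $T_1$, a contradiction. ∎

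## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

**High-Level Overview of the Proof.** The minimizers are parametrized by $u=a^2$ and the sign of $a$. One pattern is admissible up to a threshold $u_+$ and increases $u$. The other is admissible down to a threshold $u_-<u_+$ and decreases $u$. Every switching path therefore reaches the same cycle in finite time. A restarting argument then controls the discrete dynamics for all time.

Zero loss means $a\mathbf w=\beta:=(1,-1)/\varepsilon$, and then $J=(2/\varepsilon)I$. Up to sign, the patterns are $A=(1,-1)$ and $B=(1,1)$. At zero loss,
$$K=\tfrac12\big(\mathbf y\mathbf y^\top/u+uXX^\top\big).$$
In the orthonormal basis $A/\sqrt2,\ B/\sqrt2$, this reads
$$K(u)=\begin{pmatrix}1/u+\varepsilon^2u&\varepsilon u\\ \varepsilon u&2u\end{pmatrix},\qquad\det K=2+\varepsilon^2u^2 .$$
Thus $\Gamma$ corresponds to $\mathcal I=\{u>0:\eta\lambda_{\max}(K(u))<2\}$. This is an open interval, because $\lambda_{\max}(K(u))$ is convex. Write $v=\eta u$, and note that $v<1$ on $\mathcal I$.

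**Lemma C.1** *There are $u_-,u_+\in\mathcal I$ with $u_-<\eta$ and $u_+>1$ such that, for $u\in\mathcal I$:*

*(1). The pattern $A$ is admissible exactly when $u\le u_+$, and strictly so when $u<u_+$. For $u\le u_+$ we have $\Phi_A'(u)<0$.*

*(2). The pattern $B$ is admissible exactly when $u\ge u_-$, and strictly so when $u>u_-$. For $u\ge u_-$ we have $\Phi_B'(u)>0$.*

*(3). We have $\lambda_{\max}(K(u_-))>(2-\varepsilon)/\eta$ and $\lambda_{\max}(K(1/\sqrt2))<\sqrt2+\varepsilon$.*

**Proof** *Admissibility.* On $\mathcal I$, the matrix $K(2I-\eta K)^{-1}$ is a positive multiple of $\tilde K=K-\frac\eta2(\det K)I$. For $\sigma\in\{A,B\}$, the two numbers $\sigma_i(K\mathbf q_\sigma)_i$ are therefore positive multiples of $\tilde K_{\sigma\sigma}\pm\varepsilon u$. The smaller of these is
$$\psi_A(u)=\frac1u-\varepsilon(1-\varepsilon)u-\eta\Big(1+\frac{\varepsilon^2u^2}2\Big),\qquad\psi_B(u)=(2-\varepsilon)u-\eta\Big(1+\frac{\varepsilon^2u^2}2\Big).$$

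The function $\psi_A$ decreases strictly from $+\infty$ to $-\infty$, and $\psi_A(1)\ge1-\frac14-\frac{33}{64}>0$. Let $u_+>1$ be its zero. For $u\le u_+$, the inequality $u\psi_A(u)\ge0$ gives
$$1-v\ge\varepsilon(1-\varepsilon)u^2.\tag{9}$$
At $u_+$, the first diagonal entry of $2I-\eta K$ is $2-\eta/u-\varepsilon^2v>1$. By (9), the determinant exceeds $2\varepsilon(1-\varepsilon)u^2-\eta^2\varepsilon^2u^2>0$. Hence $u_+\in\mathcal I$.

The function $\psi_B$ is a concave quadratic with $\psi_B(0)<0<\psi_B(\eta)$. Let $u_-\in(0,\eta)$ be its smaller zero. The inequality $\psi_B\ge0$ is equivalent to
$$2-\eta K_{AA}\ge\varepsilon(1-\varepsilon v/2),\tag{10}$$
with equality at $u_-$. There $v<1/4$, so
$$\det(2I-\eta K)\ge\frac\varepsilon2\cdot\frac32-\frac{\varepsilon^2}{16}>0.$$
Hence $u_-\in\mathcal I$.

On $\mathcal I$ we have $\tilde K\succ0$, so $\psi_A+\psi_B=\tilde K_{AA}+\tilde K_{BB}-2\tilde K_{AB}>0$. Thus $\psi_B>0$ on $\mathcal I\cap[u_+,\infty)$. By concavity, $\psi_B>0$ on all of $\mathcal I\cap(u_-,\infty)$. This proves the claims about admissibility.

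*Direction of the drift.* Let $(q_A,q_B)$ be the coordinates of $\mathbf q_\sigma$. By (8), $\Phi'_\sigma(u)$ has the sign of
$$\mathbf q_\sigma^\top K'(u)\mathbf q_\sigma=(\varepsilon q_A+q_B)^2+q_B^2-q_A^2/u^2.\tag{11}$$

For $\sigma=A$, we have $(q_A,q_B)\propto(2-2v,\ \varepsilon v)$. Put $\chi=\varepsilon u^2/(1-v)$, which is at most $4/3$ by (9). Multiplying (11) by $u^2/q_A^2$ gives
$$\varepsilon\chi+\tfrac12\eta^2\chi^2-1\le\tfrac13+\tfrac29-1<0 .$$

For $\sigma=B$, we have $(q_A,q_B)\propto(\varepsilon v,\ 2-\eta K_{AA})$. With this normalization, (10) gives $q_B\ge7\varepsilon/8$, while $q_A/u=\eta\varepsilon\le\varepsilon/2$. So (11) is positive.

*Sharpness.* Equality in (10) gives $\eta K_{AA}(u_-)>2-\varepsilon$. Finally,
$$K(1/\sqrt2)=\sqrt2\,I+\frac\varepsilon{\sqrt2}\begin{pmatrix}\varepsilon&1\\1&0\end{pmatrix},$$
whose top eigenvalue is at most $\sqrt2+\varepsilon(1+\varepsilon)/\sqrt2<\sqrt2+\varepsilon$. ∎

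**Proof of Theorem 4.1** *The limiting cycle.* On $\Gamma$ we have $\theta=\pm(\sqrt u,\beta/\sqrt u)$, so a switching path satisfies
$$\dot u=-\frac{4u^3}{u^2+\|\beta\|^2}\,\Phi'_\sigma(u).$$
Under $A$, Lemma C.1 shows that $u$ increases at positive speed. The pattern cannot switch before $u_+$, and it cannot be kept beyond $u_+$. So it switches exactly at $u_+$. The new pattern is $\pm B$, because the potential must increase. In the same way, under $B$ the path decreases to $u_-$ and switches to $\pm A$.

Hence for every switching path starting in $[u_-,u_+]$, the function $u$ is a time shift of one periodic function $u_*$ with range $[u_-,u_+]$. Set
$$\Lambda(\tau)=\lambda_{\max}(K(u_*(\tau))).$$
Since $u_-<1/\sqrt2<u_+$ and $[u_-,u_+]\subset\mathcal I$, Lemma C.1(3) gives the stated bounds on $\Lambda$.

Let $\theta_\infty\in\Gamma$ be the limit of standard training. Choose a compact interval $\mathcal I_0\subset\mathcal I$ whose interior contains $[u_-,u_+]$ and $u(\theta_\infty)$. Switching paths that start in $\mathcal I_0$ remain there, with speed bounded below. So there is $T_0$ such that, from time $T_0$ on, all of them lie in the compact set
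$$\mathcal Z=\{\theta\in\Gamma:u\in[u_-,u_+]\}.$$

*Control for all time.* Take any radii $c_n\to0^+$ and any corresponding runs from $\theta_0$. For fixed $k$, the iterate $\theta^n_k$ tends to the $k$-th iterate of standard training. So there are $k_n$ with $k_nc_n^2\to0$ and $\theta^n_{k_n}\to\theta_\infty$, and Theorem 3.2 applies from step $k_n$. We claim that
$$\sup_{t\ge T_0/(\eta c_n^2)}\operatorname{dist}(\theta^n_t,\mathcal Z)\to0.\tag{12}$$

Suppose not. Then, for some small $\delta_1>0$ and along a subsequence, there is a first step $t_n\ge T_0/(\eta c_n^2)$ at which the distance exceeds $\delta_1$. By Theorem 3.2, $c_n^2t_n\to\infty$.

Let $t_n'=t_n-\lceil T_0/(\eta c_n^2)\rceil$. For large $n$, the run has spent more than $1/c_n$ consecutive steps within $\delta_1$ of $\mathcal Z$ just before $t_n'$. By Lemma B.1(3), its residual at $t_n'$ is $O(c_n)$. Since $\delta_1$ is small, a subsequence of $\theta^n_{t_n'}$ converges to a point of $\Gamma$ with $u\in\mathcal I_0$. Applying Theorem 3.2 from step $t_n'$ gives $\operatorname{dist}(\theta^n_{t_n},\mathcal Z)\to0$ along a further subsequence. This contradiction proves (12).

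Now let $t_n\ge T_0/(\eta c_n^2)$ be arbitrary. By (12), a subsequence of $\theta^n_{t_n}$ converges to a point of $\mathcal Z$. By Theorem 3.2 and Lemma B.1(4), along a further subsequence the sharpness after step $t_n$ converges to a shift of $\Lambda$, uniformly on bounded intervals of slow time. Since the radii, the runs and the steps $t_n$ were arbitrary, part (1) follows.

For part (2), apply part (1) with $\eta S$ larger than the period of $\Lambda$, and with $\delta$ smaller than the slack in the bounds on $\Lambda$. The bound on the loss follows from (12) and Lemma B.1. ∎

**Remark C.2** Perturb the data slightly, and replace $f$ by a smooth model that is $C^2$-close to it near the minimizers with $u\in\mathcal I_0$ and the training inputs. An example is $a\tanh(\gamma\langle\mathbf w,\mathbf x\rangle)/\gamma$ with small $\gamma$.

Since $\partial F/\partial\mathbf w=aX$ is invertible, the nearby minimizers are still parametrized by $a$. The numbers $\sigma_i(K\mathbf q_\sigma)_i$ and the potentials change little in $C^1(\mathcal I_0)$. The zeros $u_\pm$ are simple and the other inequalities of Lemma C.1 are strict, so the lemma persists on $\mathcal I_0$. The proof above then applies whenever standard training converges to one of these minimizers with $u$ in the interior of $\mathcal I_0$.

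### C.2. Proof of Theorem 4.3

At zero loss, $W_L\cdots W_1=\beta^\top$ and $J=\|\beta\|_1I$. Define
$$H(\mathbf q)=\tfrac LN\,\|X^\top\mathbf q\|^{2/L}\,|\langle\mathbf y,\mathbf q\rangle|^{2-2/L}.$$
Where $\langle\mathbf y,\mathbf q\rangle\ne0$, the gradient $\nabla H(\mathbf q)$ is a positive multiple of $V(\mathbf q)/\langle\mathbf y,\mathbf q\rangle$. Since $L\ge2$, it also satisfies $\|\nabla H(\mathbf q)\|\le C\|\mathbf q\|$ there, with $C$ depending only on the data and $L$.

**Lemma C.3** *Let $\mathbf q\ne0$. At every zero-loss point, $\mathbf q^\top K\mathbf q\ge H(\mathbf q)$. Equality holds at every critical point of $\theta\mapsto\mathbf q^\top K(\theta)\mathbf q$ on the zero-loss set. Whenever equality holds, $\langle\mathbf y,\mathbf q\rangle\ne0$ and $K\mathbf q=\frac12\nabla H(\mathbf q)$.*

**Proof** Define forward and backward vectors by
$$\mathbf h_0=X^\top\mathbf q,\quad\mathbf h_l=W_l\mathbf h_{l-1},\qquad\mathbf b_L=1,\quad\mathbf b_l=W_{l+1}^\top\mathbf b_{l+1}.$$
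Then
$$N\,\mathbf q^\top K\mathbf q=\sum_{l=1}^L\|\mathbf b_l\|^2\|\mathbf h_{l-1}\|^2,\qquad\langle\mathbf b_l,\mathbf h_l\rangle=\langle\mathbf y,\mathbf q\rangle.\tag{13}$$
The vectors $\mathbf h_0$ and $\mathbf b_l$ are nonzero, so $K\succ0$. By the Cauchy–Schwarz inequality, the product of the $L$ summands is at least $\|\mathbf h_0\|^2\langle\mathbf y,\mathbf q\rangle^{2L-2}$. The AM–GM inequality now gives $\mathbf q^\top K\mathbf q\ge H(\mathbf q)$.

For $1\le l<L$ and any square matrix $Q$, replace $(W_l,W_{l+1})$ by $(e^{sQ}W_l,\ W_{l+1}e^{-sQ})$. This preserves zero loss, and changes only $\mathbf h_l$ and $\mathbf b_l$. At a critical point, the derivative of the sum in (13) at $s=0$ vanishes for every $Q$. Hence
$$\|\mathbf b_{l+1}\|^2\,\mathbf h_l\mathbf h_l^\top=\|\mathbf h_{l-1}\|^2\,\mathbf b_l\mathbf b_l^\top .$$
By induction, each $\mathbf h_l$ is a nonzero multiple of $\mathbf b_l$. Taking traces shows that all summands in (13) are equal. So both inequalities above are equalities.

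If equality holds, then $H(\mathbf q)>0$, so $\langle\mathbf y,\mathbf q\rangle\ne0$. The nonnegative function $\mathbf p\mapsto\mathbf p^\top K\mathbf p-H(\mathbf p)$ vanishes at $\mathbf q$, so its gradient vanishes there too. ∎

**Proof of Theorem 4.3** (1) Suppose that $\theta$ is an equilibrium with pattern $\sigma$, and let $\mathbf q=\mathbf q_\sigma(\theta)$. Since $J$ is constant on $\Gamma$, (8) shows that $\theta$ is critical for $\mathbf q^\top K\mathbf q$. Lemma C.3, equation (3) and admissibility give
$$\mathbf q-\tfrac\eta4\nabla H(\mathbf q)=\|\beta\|_1\sigma,\qquad\sigma_i\,\partial_iH(\mathbf q)\ge0\ \text{ for all }i.\tag{14}$$
The equation forces $\mathbf q=\|\beta\|_1\sigma+O(\eta)$, with a constant independent of the widths. The inequalities say that the numbers $\sigma_iV_i(\mathbf q)$ do not take both signs. Since $V$ is continuous and homogeneous, this contradicts frustration for small $\eta$.

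(2) We have $\sum_i\sigma_iV_i(\sigma)=L\langle\mathbf y,\sigma\rangle\,\sigma^\top G\sigma$. So $\langle\mathbf y,\sigma\rangle$ is nonzero and has the common sign, and $\sigma_i\partial_iH(\sigma)>0$ for all $i$. For small $\eta$, the implicit function theorem gives a solution $\mathbf q$ of (14) near $\|\beta\|_1\sigma$, with strict inequalities.

Take the width-one network
$$W_1=\beta^\top/\alpha^{L-1},\qquad W_2=\dots=W_L=\alpha,\qquad\alpha^L=|\langle\mathbf y,\mathbf q\rangle|/\|X^\top\mathbf q\|,$$
and pad it with zeros to the given widths. Its kernel does not depend on the padding and stays bounded as $\eta\to0$. So the network lies in $\Gamma$ for small $\eta$.

All summands in (13) are equal and each $\mathbf h_l$ is parallel to $\mathbf b_l$, so equality holds in Lemma C.3. Hence $K\mathbf q=\frac12\nabla H(\mathbf q)$. By (14), $\mathbf q=\mathbf q_\sigma$ and $\sigma$ is strictly admissible. The network also minimizes $\mathbf q^\top K\mathbf q$ over $\Gamma$, so $\operatorname{grad}\Phi_\sigma=0$ by (8). ∎

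### C.3. Proof of Proposition 4.4

(1) For $\sigma=(1,1)$, the vector $V(\sigma)$ is a positive multiple of $\mathbf y$, so both signs occur. For $\sigma=(1,-1)$, the two numbers $\sigma_iV_i(\sigma)$ are
$$L\|\mathbf x_1-\mathbf x_2\|^2\pm\big(\|\mathbf x_1\|^2-\|\mathbf x_2\|^2\big).$$
They have opposite signs exactly under the stated condition.

(2) Since $N$ is even, there are patterns with $\sum_i\sigma_i=0$, so the hypothesis implies $\bar{\mathbf x}\ne0$. With $\zeta_i=\langle\bar{\mathbf x},\xi_i\rangle$, we have
$$G=\|\bar{\mathbf x}\|^2\mathbf 1\mathbf 1^\top+\varepsilon(\mathbf 1\zeta^\top+\zeta\mathbf 1^\top)+O(\varepsilon^2).$$
Fix $\sigma$, and let $n_+$ and $n_-$ be the sums of its entries over the two classes. Both are odd, hence nonzero. Put $n=n_++n_-$, and note that $\langle\mathbf y,\sigma\rangle=n_+-n_-$.

Suppose first that $n\ne0$. As $\varepsilon\to0$, the entry $V_i(\sigma)$ tends to $2\|\bar{\mathbf x}\|^2n\,n_+$ on the positive class, and to $-2\|\bar{\mathbf x}\|^2n\,n_-$ on the negative class. The sums of $\sigma_iV_i(\sigma)$ over the two classes therefore tend to
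$$2\|\bar{\mathbf x}\|^2n\,n_+^2\qquad\text{and}\qquad-2\|\bar{\mathbf x}\|^2n\,n_-^2,$$
which have opposite signs.

Suppose next that $n=0$. Then $\sigma^\top G\sigma=O(\varepsilon^2)$, and
$$V(\sigma)=2\varepsilon\,n_+\langle\zeta,\sigma\rangle\mathbf 1+O(\varepsilon^2).$$
The leading coefficient is nonzero, and $\sigma$ has entries of both signs. So the numbers $\sigma_iV_i(\sigma)$ again take both signs for small $\varepsilon$.

There are finitely many patterns, so the data are frustrated for all small $\varepsilon>0$. ∎
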